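\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\mk}{\leftrightarrow}
\title{Key Transport versus Key Agreement\\ over a Pair of Independent Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Alice and Bob are joined by two independent discrete memoryless broadcast channels in opposite directions, both overheard by a passive adversary, Eve. Ahmadi and Safavi-Naini introduced this setup and left open how the capacity $C_s$ for sending chosen secret messages relates to the capacity $C_{sk}$ for agreeing on a random key. We prove a single-letter outer bound, valid for any number of rounds, that distinguishes the two tasks. For two identical packet erasure channels it gives both capacities to within one bit per channel use. As a consequence, the elementary bounds $C_{sk}C/(C_{sk}+C)\le C_s\le C_{sk}\le C$, where $C$ is the larger Shannon capacity, describe exactly the closure of the set of possible ratios. In particular, key agreement can beat key transport by a factor arbitrarily close to two.

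We also treat the case where the backward link is noiseless, public and free, and Bob and Eve have independent noises. There we find the secrecy capacity of the erasure channel, and prove $C_s<C_{sk}$ whenever both transition matrices are positive and have linearly independent rows. For the Gaussian channel with such feedback, we determine the minimum energy per secret message bit to within a factor of $6/5$. It tends to twice the energy per key bit as Eve's channel improves.
\end{abstract}

\section{Introduction}
Two parties who want a common secret can obtain it in two ways. In \emph{key transport}, a party chooses the secret and sends it as a confidential message. In \emph{key agreement}, the secret is whatever random string the protocol produces. The best rates for these tasks are the \emph{secrecy capacity} $C_s$ and the \emph{secret-key capacity} $C_{sk}$. Transport is a special case of agreement, so $C_s\le C_{sk}$.

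The classical setups do not separate the two. Over the one-way channels of Wyner \cite{Wy75} and of Csisz\'ar and K\"orner \cite{Cs78}, transport is an optimal way to establish a key. Maurer \cite{Ma93} and Ahlswede and Csisz\'ar \cite{Ah93} added free public discussion in both directions. This can raise $C_{sk}$, but it raises $C_s$ equally, because a one-time-pad ciphertext can then be sent at no cost.

Ahmadi and Safavi-Naini \cite{AS1,AS2} removed the free channel. In their \emph{2DMBC} setup, the only resources are two independent Discrete Memoryless Broadcast Channels (DMBCs), one in each direction. They bounded $C_{sk}$ from both sides and showed that transport is optimal for physically degraded channels. They observed that the two capacities need not agree in general, and left the relationship open \cite[Sec.~I-B]{AS1}.

The difficulty lies in the converse. Upper bounds on message rates with general feedback \cite{Ah06,Ar09,He13,Ha14,Ba19} combine cut-set arguments with arguments that apply to keys as well; see also \cite{Go20}. For example, if Bob has a free public link to Alice, and he and Eve have independent noises, the best bound on $C_s$ known to us is $\max I(X;Y|Z)$. This is exactly $C_{sk}$. It leaves open whether a clever code could carry the ciphertext and produce the next key in the same channel uses, with no loss to either.

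The closest earlier result is due to Czap, Prabhakaran, Fragouli and Diggavi \cite{Cz15}. They found the secrecy capacity of an erasure channel whose feedback consists of public acknowledgments, and showed that it is below the key capacity. Their model fixes both the channel and what Bob may send. In a 2DMBC the channels are arbitrary, Bob may send anything, and his transmissions can themselves create secrecy.

\subsection{Our work}
\subsubsection{Upper bound} We prove a single-letter outer bound on the rates of two secret messages, one in each direction, and a key (Theorem~\ref{th-outer}). It holds for every 2DMBC and any number of rounds. With no messages it reduces to the upper bound of \cite{AS1}.

\subsubsection{Erasure 2DMBCs} For packet erasure channels with $L$-bit packets and fixed erasure probabilities, the bound is tight up to a factor $1+O(1/L)$ (Theorem~\ref{th-erasure}). If the two channels are identical, this gives $C_s$ and $C_{sk}$ to within one bit.

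\subsubsection{The relation between the capacities} Let $C$ be the larger of the two Shannon capacities between Alice and Bob. We determine the closure of the set of pairs $(C_{sk}/C,\,C_s/C)$ over all 2DMBCs with $C>0$ (Theorem~\ref{th-region}). At every value of $C_{sk}/C$, agreeing on a key and then sending a one-time-pad ciphertext is optimal in the worst case. The supremum of $C_{sk}/C_s$ is $2$.

\subsubsection{Free public feedback} Suppose the backward link is noiseless, public and not charged for, and Bob and Eve have independent noises. We give a lower bound on $C_s$ (Theorem~\ref{th-inner}). When the optimal input distribution for key agreement is unique, we give a single-letter criterion for $C_s=C_{sk}$ (Theorem~\ref{th-equal}). Equality fails for all binary symmetric components with crossover probabilities in $(0,1/2)$.

For the Gaussian channel with such feedback, let $\kappa$ be the ratio of Eve's signal-to-noise ratio to Bob's. We determine $C_s$ at every power to within a factor $\sqrt{1+\min\{\kappa,1/\kappa\}}$ (Theorem~\ref{th-gauss}). A key bit costs no more energy than an ordinary bit. A secret message bit costs between $1.5$ and $1.62$ times as much when $\kappa=1$, and twice as much in the limit $\kappa\to\infty$.

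\subsection{Discussion}
\subsubsection{Why messages cost more} Compare Bob with an observer who holds both his view and Eve's. At the end Bob knows the whole message, so the two have learned the same amount about it. The observer hears more of each transmission. Hence part of Alice's signal must be spent on things the observer already knows, and that part creates no secrecy. A key is not subject to this constraint, because Bob need not learn anything that Alice fixed in advance.

\subsubsection{Ideas taken from earlier work} Joining two receivers is a standard step in converses with feedback \cite{Oz84}, and our constraint on the auxiliary variables resembles dependence balance \cite{He89}. The growth of $I(A;B|E)$ for the three views is tracked as in \cite{Ma93,Ah93,AS1}. Our erasure protocol is essentially that of \cite{Cz15}. For independent erasures and public feedback our formula agrees with theirs; the new part is that no other feedback does better. Encrypting each block with a key from the previous one is from \cite{Ah06}. One of our Gaussian schemes uses the code of Schalkwijk and Kailath \cite{Sc66}, which was applied to secrecy in \cite{Gu08} under the assumption that Eve hears the feedback through noise.

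\subsubsection{What is not settled} We do not determine $C_s$ or $C_{sk}$ for a general 2DMBC. For binary symmetric and Gaussian channels, we prove a strict gap only when the feedback is public and free. Our Gaussian bounds do not coincide for any fixed $\kappa>0$.

\subsection{Notation}
Logarithms are to base $2$. We write $X\mk Y\mk Z$ for a Markov chain, $X^t$ for $(X_1,\dots,X_t)$, $[x]_+$ for $\max\{x,0\}$, and $\cc(x)$ for $\frac12\log(1+x)$. Distance between distributions means total variation distance. Channel alphabets are finite, except for the Gaussian channel.

\subsection{Paper organization}
Section~\ref{s-def} defines the setups and Section~\ref{s-outer} states the upper bound. Section~\ref{s-erasure} treats erasure channels and the relation between the capacities. Section~\ref{s-pf} treats free public feedback, and Section~\ref{s-end} concludes. The proofs are in the appendices.

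\section{Preliminaries and Definitions}\label{s-def}
A 2DMBC consists of a forward DMBC $X_f\to(Y_f,Z_f)$ from Alice to Bob and Eve, and an independent backward DMBC $X_b\to(Y_b,Z_b)$ from Bob to Alice and Eve. A DMBC has \emph{independent components} if $P_{Y,Z|X}=P_{Y|X}P_{Z|X}$.

Alice and Bob start with uniform messages $M_A$ and $M_B$, of $\ell_A$ and $\ell_B$ bits, and with private randomness. All of these are independent. A protocol makes $n_f$ forward and $n_b$ backward channel uses, in any order fixed in advance. Each input is a function of the sender's \emph{view}, which consists of the sender's message, randomness and received symbols. Eve's view consists of her channel outputs. We denote the final views by $A$, $B$ and $E$.

Alice outputs an estimate $\hat M_B$ and a key $S$ of $\ell_K$ bits. Bob outputs estimates $\hat M_A$ and $\hat S$. In the 2DMBC setup the \emph{cost} of the protocol is $n=n_f+n_b$.

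\begin{definition}\label{d-ach}
A triple $(R_A,R_B,R_K)$ of nonnegative numbers is \emph{achievable} if, for every $\delta>0$, some protocol of cost $n\ge1/\delta$ satisfies
\begin{subequations}
\begin{align}
&|\ell_j/n-R_j|\le\delta,\qquad j\in\{A,B,K\},\\
&\Pr\big((\hat M_A,\hat M_B,\hat S)\ne(M_A,M_B,S)\big)\le\delta,\\
&H(M_A,M_B,S|E)\ge\ell_A+\ell_B+\ell_K-n\delta.\label{secrecy}
\end{align}
\end{subequations}
The \emph{secrecy capacity} $C_s$ is the largest value of $R_A+R_B$, and the \emph{secret-key capacity} $C_{sk}$ is the largest value of $R_K$, over achievable triples.
\end{definition}

The achievable set is closed. The quantity $C_{sk}$ is that of \cite{AS1}, with the customary requirement that the key be nearly uniform. We count messages in both directions in $C_s$, so that a gap cannot come merely from making the wrong party the sender.

\begin{definition}
In the \emph{Public Feedback} (PF) setup, the backward channel is binary with $Y_b=Z_b=X_b$, Bob has no message, and the cost is $n=n_f$. We write $C_s^{PF}$ and $C_{sk}^{PF}$ for the capacities, and $X\to(Y,Z)$ for the forward channel.
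\end{definition}

Thus Bob may publish any number of bits between forward uses, while Alice has only the DMBC. This is the feedback model of \cite{Ha14}. For independent components it is known \cite{Ma93,Ah93} that
\begin{equation}\label{maurer}
C_{sk}^{PF}=\max_{P_X}I(X;Y|Z).
\end{equation}

\section{Messages and Keys: Upper Bound}\label{s-outer}
\begin{definition}
For a DMBC $X\to(Y,Z)$, a triple of random variables $(V,U,X)$ is \emph{admissible} if $V\mk U\mk X\mk(Y,Z)$ and
\begin{equation}\label{balance}
I(U;Y,Z|V)\le I(U;Y).
\end{equation}
\end{definition}

\begin{theorem}\label{th-outer}
If $(R_A,R_B,R_K)$ is achievable over a 2DMBC, then there are $\lambda\in[0,1]$ and admissible triples $(V_f,U_f,X_f)$ and $(V_b,U_b,X_b)$ such that
\begin{subequations}\label{outer}
\begin{align}
R_A&\le\lambda I(U_f;Y_f),\\
R_B&\le(1-\lambda)I(U_b;Y_b),\\
R_A+R_B+R_K&\le\lambda I(X_f;Y_f|Z_f,V_f)+(1-\lambda)I(X_b;Y_b|Z_b,V_b).\label{outer-sum}
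\end{align}
\end{subequations}
In the PF setup the same holds with $\lambda=1$. For each channel one may take $|\mathcal V|\le|\mathcal X|+3$ and $|\mathcal U|\le(|\mathcal X|+3)^2$.
\end{theorem}
\emph{Proof}: Appendix~\ref{a-outer}.

The variable $V$ represents what the receiver and Eve jointly know, and $U$ adds the sender's message. If there are no messages, both can be constant, and we recover \cite[Theorem~2]{AS1}. In general, (\ref{balance}) is equivalent to $I(V;Y,Z)\ge I(U;Z|Y)$. Whenever Eve hears something about $U$ that the receiver misses, $V$ must therefore depend on the input. By concavity of $I(X;Y|Z)$ in $P_X$, this can only reduce (\ref{outer-sum}).

\section{Erasure 2DMBCs and the Relation between the Capacities}\label{s-erasure}
A \emph{packet erasure DMBC} has input $X\in\{0,1\}^L$. Each output is either $X$ or an erasure symbol, according to a state that is independent of $X$. Let $p>0$, $q$ and $w$ be the probabilities that the packet reaches the legitimate receiver, Eve, and at least one of them. The two erasures may be correlated. Put
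\begin{equation}
\beta=w-q,\qquad\gamma=1+\beta\Big(\frac1p-\frac1w\Big).
\end{equation}
Here $\beta\le p$ is the probability that only the legitimate receiver gets the packet. The next theorem shows that $\gamma$ is the price of a message bit, measured in key bits.

\begin{theorem}\label{th-erasure}
Let both channels be packet erasure DMBCs with packet length $L$, and let $p_0=\min\{p_f,p_b\}$. Let $\mathcal R$ be the set of nonnegative triples for which some $\lambda\in[0,1]$ satisfies
\begin{subequations}
\begin{align}
&R_A\le\lambda p_fL,\qquad R_B\le(1-\lambda)p_bL,\\
&\gamma_fR_A+\gamma_bR_B+R_K\le\big(\lambda\beta_f+(1-\lambda)\beta_b\big)L.
\end{align}
\end{subequations}
Every achievable triple lies in $\mathcal R$, and every triple in $\frac{p_0L}{1+p_0L}\mathcal R$ is achievable.

In the PF setup with a packet erasure DMBC, $(R_A,0,R_K)$ is achievable if and only if $\gamma R_A+R_K\le\beta L$. In particular, $C_s^{PF}=\beta L/\gamma$ for every $L\ge1$.
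\end{theorem}
\emph{Proof}: Appendix~\ref{a-erasure}.

For two identical channels, Theorem~\ref{th-erasure} and $\beta\le p$ give
\begin{equation}\label{onebit}
\beta L-1\le C_{sk}\le\beta L,\qquad\frac{\beta L}{\gamma}-1\le C_s\le\frac{\beta L}{\gamma}.
\end{equation}
As an example, take independent erasures with $p=q=1/2$. Then $C_s\le3L/14$ and $C_{sk}\ge L^2/(4L+8)$, so $C_s<C_{sk}$ for all $L\ge13$.

\begin{theorem}\label{th-region}
For a 2DMBC, let $C$ be the larger of the Shannon capacities of $X_f\to Y_f$ and $X_b\to Y_b$. The closure of the set of pairs $(C_{sk}/C,\,C_s/C)$, over all 2DMBCs with $C>0$, is
\begin{equation}\label{region}
\Big\{(x,y):\ 0\le x\le1,\ \ \frac{x}{1+x}\le y\le x\Big\}.
\end{equation}
The closure is the same if only pairs of identical channels with independent components are allowed. In particular, $C_{sk}\le2C_s$, and the constant $2$ cannot be lowered.
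\end{theorem}
\emph{Proof}: Appendix~\ref{a-erasure}.

It is elementary that every 2DMBC lies in (\ref{region}), and the lower boundary is the rate of key agreement followed by a one-time pad. The content of the theorem is that this boundary is approached, however the parties interact.

\section{Free Public Feedback}\label{s-pf}
Throughout this section the forward channel has independent components.

\subsection{Lower bound}
A \emph{strategy} of length $T$ consists of a finite-valued random variable $U$ and input distributions $P_{X_t|U,Y^{t-1}}$ for $t=1,\dots,T$. Together with the channel, it defines a joint distribution of $(U,X^T,Y^T,Z^T)$. Put
\begin{subequations}\label{rk}
\begin{align}
r&=\tfrac1T\,I(U;Y^T),\\
k&=\tfrac1T\Big(H(Y^T|Z^T,U)-\sum_{t=1}^TH(Y_t|X_t)+\big[I(U;Y^T)-I(U;Z^T)\big]_+\Big).
\end{align}
\end{subequations}

\begin{theorem}\label{th-inner}
For a DMBC with independent components and any strategy, $C_s^{PF}\ge\min\{r,k\}$. In particular, for $U\mk X\mk(Y,Z)$,
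\begin{equation}\label{inner1}
C_s^{PF}\ge\min\big\{I(U;Y),\ I(X;Y|Z,U)+[I(U;Y)-I(U;Z)]_+\big\}.
\end{equation}
\end{theorem}
\emph{Proof}: Appendix~\ref{a-pf}.

A strategy lets Alice use Bob's past outputs, although publishing them would destroy all secrecy. Bob publishes only hashes of his outputs. Alice inverts these with the help of her inputs.

\subsection{When the two capacities agree}
\begin{theorem}\label{th-equal}
Consider a DMBC with independent components.
\begin{enumerate}
\item Suppose that the maximum in (\ref{maurer}) is attained by a unique distribution $P^*$. Then $C_s^{PF}=C_{sk}^{PF}$ if and only if there is $U\mk X\mk(Y,Z)$, with $X\sim P^*$, such that
\[
I(U;Z|Y)=0\qquad\text{and}\qquad I(U;Y)\ge I(X;Y|Z).
\]
\item Suppose that $|\mathcal X|\ge2$, and that each of $P_{Y|X}$ and $P_{Z|X}$ has positive entries and linearly independent rows, the rows being indexed by the input. Then $C_s^{PF}<C_{sk}^{PF}$.
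\end{enumerate}
\end{theorem}
\emph{Proof}: Appendix~\ref{a-pf}.

\subsection{The Gaussian channel}
Let $Y=X+N$ and $Z=X+N'$. The noises are independent centered Gaussians with variances $1$ and $1/\kappa$, where $\kappa>0$. Alice's inputs satisfy $\frac1n\sum_i\mathbb E X_i^2\le P$, where $P>0$. For $\theta>0$ define
\begin{equation}
P_\theta(s)=s+\theta\,\frac{s(1+s)}{1-\kappa s},\qquad0\le s<1/\kappa.
\end{equation}
This function increases from $0$ to $\infty$. Let $\Gamma_\theta(P)=\cc(s)$, where $s$ solves $P_\theta(s)=P$. The minimum energies per bit are $\mathcal E_s=\inf_PP/C_s^{PF}(P)$ and $\mathcal E_{sk}=\inf_PP/C_{sk}^{PF}(P)$.

\begin{theorem}\label{th-gauss}
For the Gaussian channel in the PF setup,
\begin{equation}\label{gauss}
\Gamma_{\min\{1,\kappa\}}(P)\ \le\ C_s^{PF}(P)\ \le\ \Gamma_{\kappa/(1+\kappa)}(P)\ <\ C_{sk}^{PF}(P)=\cc\Big(\frac{P}{1+\kappa P}\Big).
\end{equation}
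The two bounds on $C_s^{PF}$ differ by a factor of at most $\sqrt{1+\min\{\kappa,1/\kappa\}}$. Moreover, $\mathcal E_{sk}=2\ln2$ and
\begin{equation}\label{energy}
1+\frac{\kappa}{1+\kappa}\ \le\ \frac{\mathcal E_s}{\mathcal E_{sk}}\ \le\ \min\Big\{2,\ \frac12+\sqrt{\kappa+\frac14}\Big\}.
\end{equation}
The two sides of (\ref{energy}) differ by a factor of at most $6/5$.
\end{theorem}
\emph{Proof}: Appendix~\ref{a-gauss}.

The value $2\ln2$ is the minimum energy per bit with no secrecy requirement. So, with free public feedback, a strong eavesdropper costs nothing in energy for a key and about $3$~dB for a message.

\section{Conclusion}\label{s-end}
We gave an outer bound for the 2DMBC setup that accounts for the cost of delivering a chosen message. It determines the capacities of erasure pairs up to an additive constant, and with them the possible ratios among the secrecy, secret-key and Shannon capacities. With free public feedback, it shows that transport is strictly slower than agreement on binary symmetric and Gaussian channels with independent noises. The exact secrecy capacities of these two channels remain open, as does the existence of a gap when their backward link is noisy and charged for.

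\appendices
\section{Proof of Theorem~\ref{th-outer}, the upper bound}\label{a-outer}
The following lemma also holds for the Gaussian channel. Its proof uses only chain rules for mutual information.

\begin{lemma}\label{l-single}
For every protocol there are chains $V_d\mk U_d\mk X_d\mk(Y_d,Z_d)$, $d\in\{f,b\}$, in which $X_d$ has the average input distribution of channel $d$, such that
\begin{align}
I(M_A;B)&\le n_fI(U_f;Y_f),\label{l1}\\
n_fI(U_f;Y_f,Z_f|V_f)&\le\ell_A,\label{l2}\\
I(A;B|E)&\le n_fI(X_f;Y_f|Z_f,V_f)+n_bI(X_b;Y_b|Z_b,V_b).\label{l3}
\end{align}
The analogues of (\ref{l1}) and (\ref{l2}) hold for $M_B$ and the backward channel.
\end{lemma}
\begin{IEEEproof}
Let $A_i,B_i,E_i$ be the views after step $i$, and let $X_i,Y_i,Z_i$ be the symbols of that step. Let $\mathcal F$ be the set of forward steps. For $i\in\mathcal F$ put
\[
V_i=(B_{i-1},E_{i-1}),\qquad U_i=(M_A,V_i).
\]
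For a backward step put $V_i=(A_{i-1},E_{i-1})$ and $U_i=(M_B,V_i)$. The channels are memoryless, so $V_i\mk U_i\mk X_i\mk(Y_i,Z_i)$.

Bob's view changes only in forward steps, and $B_0$ is independent of $M_A$. Hence
\begin{equation}\label{s1}
I(M_A;B)=\sum_{i\in\mathcal F}I(M_A;Y_i|B_{i-1})\le\sum_{i\in\mathcal F}I(U_i;Y_i).
\end{equation}
Next apply the chain rule to the growing pair $(B_i,E_i)$, and drop the nonnegative terms of the backward steps:
\begin{equation}\label{s2}
\ell_A\ge I(M_A;B,E)\ge\sum_{i\in\mathcal F}I(M_A;Y_i,Z_i|V_i)=\sum_{i\in\mathcal F}I(U_i;Y_i,Z_i|V_i).
\end{equation}
Finally, $I(A_0;B_0|E_0)=0$, and for $i\in\mathcal F$,
\begin{align}
I(A_i;B_i|E_i)&=I(A_{i-1};B_{i-1}|E_{i-1},Z_i)+I(A_{i-1};Y_i|Z_i,V_i)\nonumber\\
&\le I(A_{i-1},Z_i;B_{i-1}|E_{i-1})+I(A_{i-1};Y_i|Z_i,V_i)\nonumber\\
&=I(A_{i-1};B_{i-1}|E_{i-1})+I(X_i;Y_i|Z_i,V_i).\label{s3}
\end{align}
The last equality holds because $X_i$ is a function of $A_{i-1}$ and $(A_{i-1},V_i)\mk X_i\mk(Y_i,Z_i)$. Backward steps satisfy the same inequality by symmetry.

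Let $J$ be uniform on $\mathcal F$ and independent of everything else. Take $V_f=(J,V_J)$, $U_f=(J,U_J)$ and $(X_f,Y_f,Z_f)=(X_J,Y_J,Z_J)$. Define the backward variables in the same way, and use constants for a channel that is never used. Since $I(U_f;Y_f)\ge I(U_J;Y_J|J)$, the lemma follows from (\ref{s1})--(\ref{s3}).
\end{IEEEproof}

Take protocols as in Definition~\ref{d-ach} with $\delta\to0$, and let $G=(M_A,M_B,S)$. By Fano's inequality, $H(G|A)$ and $H(G|B)$ are $o(n)$. Also
\[
H(G|E)\le I(G,A;B|E)+H(G|B)\le I(A;B|E)+H(G|A)+H(G|B).
\]
Lemma~\ref{l-single} and (\ref{secrecy}) therefore give
\begin{align}
&\tfrac{n_f}{n}I(U_f;Y_f,Z_f|V_f)-o(1)\le R_A\le\tfrac{n_f}{n}I(U_f;Y_f)+o(1),\label{f1}\\
&R_A+R_B+R_K\le\tfrac{n_f}{n}I(X_f;Y_f|Z_f,V_f)+\tfrac{n_b}{n}I(X_b;Y_b|Z_b,V_b)+o(1).\label{f2}
\end{align}
In the 2DMBC setup the analogue of (\ref{f1}) holds for $R_B$. In the PF setup $n_f=n$, and the backward term of (\ref{f2}) is zero because $Y_b=Z_b$.

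We now bound the alphabets, one channel at a time. Note that $V$ is a function of $U$. The quantities $P_X$, $H(Y|U)$, $I(U;Y,Z|V)$ and $I(X;Y|Z,V)$ are averages over $V$ of $|\mathcal X|+2$ real functions. By Carath\'eodory's theorem they are preserved by a distribution on $|\mathcal X|+3$ values of $V$. For each such value $v$, the quantities $P_{X|V=v}$, $H(Y|U,V=v)$ and $H(Y,Z|U,V=v)$ are preserved by $|\mathcal X|+2$ values of $U$. These changes preserve every term in (\ref{f1}) and (\ref{f2}).

By compactness, we may pass to a subsequence along which the distributions converge and $n_f/n\to\lambda$. The limit satisfies (\ref{outer}). If $\lambda>0$, then (\ref{f1}) shows that the forward triple is admissible. If $\lambda=0$, we replace that triple by constants. The backward triple is treated in the same way. \hfill$\blacksquare$

\section{Two lemmas for the lower bounds}\label{a-tools}
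We use the leftover hash lemma in the following form \cite{Be95,Re05}.

\begin{lemma}\label{l-hash}
Let $\Omega$ take finitely many values, and suppose that $\Pr(-\log P_{\Omega|E}(\Omega|E)<h)\le\eta$. For every $\ell$ there is a function $g$ into $\{0,1\}^\ell$ such that $(g(\Omega),E)$ is within distance $2\eta+2^{(\ell-h)/2}$ of a pair whose first entry is uniform and independent of $E$.
\end{lemma}

Call a nonnegative triple $(r_A,r_B,r_K)$ \emph{feasible} if, for every $\epsilon>0$ and all large $n$, there is a protocol of cost $n$ with the following properties. Alice and Bob start with independent uniform data strings of at least $n(r_A-\epsilon)$ and $n(r_B-\epsilon)$ bits. Alice outputs a string $K$ of at least $n(r_K-\epsilon)$ bits. Moreover:
\begin{enumerate}
\item[(i)] with probability at least $1-\epsilon$, each party recovers the other's data and Bob recovers $K$;
\item[(ii)] $(K,E)$ is within distance $\epsilon$ of a pair in which $K$ is uniform and independent of $E$.
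\end{enumerate}
The data need not be secret, and $K$ may depend on them. The feasible set is closed. It is convex by time sharing. Any coordinate can be lowered, by filling the data with random bits or by shortening $K$.

\begin{lemma}\label{l-chain}
If $(r_A,r_B,r_K)$ is feasible and $r_K\ge r_A+r_B$, then $(r_A,r_B,r_K-r_A-r_B)$ is achievable.
\end{lemma}
\begin{IEEEproof}
Shorten the strings by $O(n\epsilon)$ bits if necessary, so that $K$ is at least as long as the two data strings together. Run $m$ blocks with fresh randomness, using random data in the first. Split the output $K_j$ of block $j$ into two pads and a remainder $S_j$. The data of block $j+1$ are the next parts of $M=(M_A,M_B)$, each added modulo $2$ to its pad. The final key is $S^m$.

First suppose that Bob is handed the correct $K_j$ after each block. Let $E^{(j)}$ be Eve's view of the first $j$ blocks. We claim that $(M,S^{j-1},K_j,E^{(j)})$ is within distance $j\epsilon$ of a distribution under which $(M,S^{j-1},K_j)$ is uniform and independent of $E^{(j)}$.

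For $j=1$ this is (ii). Under the ideal distribution for $j$, the data of block $j+1$ are uniform and independent of $(M,S^j,E^{(j)})$. The whole of block $j+1$ is then independent of that triple, and (ii) gives the claim for $j+1$.

By the claim and (i), block $j$ fails with probability at most $j\epsilon$. The real protocol agrees with the assisted one unless some block fails. Hence its error probability is at most $m^2\epsilon$, and $(M,S^m,E)$ is within distance $\eta=2m^2\epsilon$ of ideal.

Let $\ell$ be the length of $(M,S^m)$. This string can be coupled, with error probability at most $2\eta$, to a uniform string independent of $E$. Fano's inequality gives $H(M,S^m|E)\ge\ell-2\eta\ell-1$. Now take $m$ large, then $\epsilon$ small, then $n$ large.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{th-erasure} and~\ref{th-region}}\label{a-erasure}
\noindent\textbf{Converse for Theorem~\ref{th-erasure}.} For a packet erasure DMBC and $V\mk U\mk X\mk(Y,Z)$,
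\begin{align*}
I(U;Y)&=p\,I(U;X)\le p\,(L-H(X|U)),\\
I(U;Y,Z|V)&=w\,(H(X|V)-H(X|U)),\\
I(X;Y|Z,V)&=\beta H(X|V).
\end{align*}
For an admissible triple, the first two lines give
\[
H(X|V)\le H(X|U)+\frac{I(U;Y)}{w}\le L-\Big(\frac1p-\frac1w\Big)I(U;Y).
\]
Thus $I(X;Y|Z,V)\le\beta L-(\gamma-1)I(U;Y)$. We also have $I(U;Y)\le pL$, and $\gamma\ge1$ because $w\ge p$. Substituting in (\ref{outer}) proves the converse in both setups.

\medskip
\noindent\textbf{Achievability for Theorem~\ref{th-erasure}.} Suppose first that the receiver of each packet can publish a one-bit acknowledgment at no cost. Each channel is used in two modes.

\emph{Key mode.} The sender transmits independent uniform packets, once each. A packet is \emph{hidden} if only the legitimate receiver gets it. By the law of large numbers, this gives $\beta L$ hidden bits per use.

\emph{Data mode.} There are $m$ lanes and $T$ rounds. In each round the sender transmits one packet per lane and then receives the $m$ acknowledgments. A lane repeats its packet until it is acknowledged, and then takes a new one. New packets come from a data string of $\lfloor pmT\rfloor$ packets, followed by private uniform packets if the data run out. After round $T$, the sender transmits the $m$ packets of that round again, using an ordinary channel code. This takes $m/p+o(m)$ uses, and we regard these packets as known to Eve.

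The expected number of packets started in one lane is $1+p(T-1)$. This exceeds $pT$ if $p<1$, and the number is exactly $T$ if $p=1$. The lanes have independent states. So all the data are delivered with probability tending to one as $m\to\infty$.

Imagine each lane continued until its last packet is acknowledged. For a newly started packet, consider the first transmission that reaches anyone. With probability $\beta/w$, independently of the past, it reaches only the legitimate receiver. The packet is then never repeated, and it is hidden unless it is the last packet of its lane. The expected number of hidden packets per lane is thus at least $\beta pT/w-1$. Letting $m\to\infty$ and then $T\to\infty$, this mode carries $pL$ data bits and gives $\beta pL/w$ hidden bits per use.

\emph{Combining the modes.} Take a point of $\mathcal R$ with its $\lambda$. Use the forward channel in data mode for a fraction $R_A/(p_fL)$ of the time, and in key mode for a fraction $\lambda-R_A/(p_fL)$. It then carries data at rate $R_A$ and gives hidden bits at rate
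\[
\beta_fL\Big(\lambda-\frac{R_A}{p_fL}\Big)+\frac{\beta_fR_A}{w_f}=\lambda\beta_fL-(\gamma_f-1)R_A.
\]
Use the backward channel in the same way. The total rate $r_K$ of hidden bits is at least $R_A+R_B+R_K$, by the definition of $\mathcal R$.

Let $\Omega$ be the list of all delivered packets, which both parties know. Give Eve all erasure states and all packets that are not hidden. The states determine which packet is sent when. Given the states, the distinct packets are independent and uniform. Hence $-\log P_{\Omega|E}(\Omega|E)$ equals the number of hidden bits. By Lemma~\ref{l-hash}, $(R_A,R_B,r_K)$ is feasible.

In the PF setup the acknowledgments are free. We take $\lambda=1$, and note that $\gamma R_A\le\beta L$ implies $R_A\le pL$. Lemma~\ref{l-chain} completes the proof.

In the 2DMBC setup, each batch of acknowledgments is sent over the opposite channel with an ordinary code. That channel has capacity at least $p_0L$, so the cost grows asymptotically by a factor of at most $1+1/(p_0L)$. For fixed $T$ the number of batches is bounded, so all are decoded with probability tending to one. They tell Eve nothing beyond the states. Lemma~\ref{l-chain} again completes the proof. \hfill$\blacksquare$

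\medskip
\noindent\textbf{Proof of Theorem~\ref{th-region}.} Random messages can serve as a key, so $C_s\le C_{sk}$. Applying Theorem~\ref{th-outer} to an adversary who ignores her outputs gives $C_{sk}\le C$.

To send an $\ell$-bit message when $C_{sk}>0$, first agree on an $\ell$-bit key at cost $\ell/C_{sk}+o(\ell)$. Then send the one-time-pad ciphertext over the better channel, at cost $\ell/C+o(\ell)$. If $S'$ is the sender's copy of the key, then
\[
H(M|E,M\oplus S')\ge H(M,S'|E)-\ell=H(S'|E)\ge\ell-o(\ell).
\]
Hence $C_s\ge C_{sk}C/(C_{sk}+C)$, and every 2DMBC lies in (\ref{region}).

Conversely, fix $x\in(0,1)$. Take two identical packet erasure DMBCs with independent erasures and $q=1-x$. Then $C=pL$, $\beta=xp$ and $w=p+q-pq$. By (\ref{onebit}), as $L\to\infty$,
\[
\Big(\frac{C_{sk}}{C},\frac{C_s}{C}\Big)\longrightarrow\Big(x,\ \frac{x}{1+x(1-p/w)}\Big).
\]
As $p$ ranges over $(0,1]$, so does $p/w$. These limits are therefore dense in (\ref{region}). \hfill$\blacksquare$

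\section{Proofs of Theorems~\ref{th-inner} and~\ref{th-equal}}\label{a-pf}
Theorem~\ref{th-inner} follows from Lemma~\ref{l-chain} and the next lemma, after lowering the data rate to $\min\{r,k\}$. For (\ref{inner1}), take $T=1$ and use $H(Y|X)=H(Y|X,Z,U)$.

\begin{lemma}\label{l-feas}
Consider the PF setup with independent components and finite $\mathcal X$ and $\mathcal Y$. Let $Z$ either be finite-valued, or equal a real-valued input plus Gaussian noise. For any strategy with $k\ge0$, the triple $(r,0,k)$ of (\ref{rk}) is feasible.
\end{lemma}
\begin{IEEEproof}
Fix $\epsilon>0$. The strategy defines a channel $U\to Y^T$. Take codes of length $m$ for this channel that have constant composition tending to $P_U$, vanishing error probability, and $\ell=\lfloor m[I(U;Y^T)-\epsilon]_+\rfloor$ data bits \cite{CK11}.

\emph{Protocol.} Alice encodes her data $D$. She runs $m$ copies of the strategy in parallel, with the code symbols as the values of $U$. In round $t$ she sends the $t$-th input of every copy. Bob publishes a random two-universal hash function, with output length $\lceil m(H(Y_t|X_t)+\epsilon)\rceil$, and its value $F_t$ on his $m$ outputs. Alice recovers these outputs and goes on to the next round. At the end Bob decodes $D$.

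\emph{Reliability.} Consider the experiment in which Alice is handed the correct outputs after each round. Given $D$, the copies are independent and of finitely many kinds, so the law of large numbers applies.

In round $t$, let $\mathbf x$ be Alice's inputs. She lists all $\mathbf y$ with $-\log P^m_{Y|X}(\mathbf y|\mathbf x)\le m(H(Y_t|X_t)+\epsilon/2)$. With probability tending to one, the list contains the true outputs. It has at most $2^{m(H(Y_t|X_t)+\epsilon/2)}$ entries, so another entry has the same hash with probability at most $2^{-m\epsilon/2}$. The real protocol therefore agrees with this experiment with probability tending to one. Both parties then know $\Omega=(D,\mathbf Y)$, where $\mathbf Y$ denotes all of Bob's outputs.

\emph{Secrecy.} We work in the same experiment. Let $\mathbf Z$ denote all of Eve's channel outputs. Every estimate below holds with probability tending to one. We have
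\begin{equation}\label{split}
-\log P(\Omega|\mathbf Z)=-\log P(\mathbf Y|\mathbf Z,D)-\log P(D|\mathbf Z).
\end{equation}
The first term is at least $m(H(Y^T|Z^T,U)-\epsilon)$.

Let $f$ be the mass function or density of $\mathbf Z$, and let $\bar f$ be that of $m$ independent copies of $Z^T$. Markov's inequality gives $\bar f(\mathbf Z)\le2^{m\epsilon}f(\mathbf Z)$. So the second term of (\ref{split}) is
\[
\ell-\log\frac{f(\mathbf Z|D)}{f(\mathbf Z)}\ \ge\ \ell-\log\frac{f(\mathbf Z|D)}{\bar f(\mathbf Z)}-m\epsilon\ \ge\ \ell-m\big(I(U;Z^T)+2\epsilon\big).
\]
This term is also nonnegative.

The hash functions are independent of $(\Omega,\mathbf Z)$, and we condition on them. Let $\ell_F$ be the length of $F=F^T$. Then $P(F|\mathbf Z)\ge2^{-\ell_F-m\epsilon}$ except with probability $2^{-m\epsilon}$. Since $P(\Omega|\mathbf Z,F)\le P(\Omega|\mathbf Z)/P(F|\mathbf Z)$, we obtain
\[
-\log P(\Omega|E)\ge m\big(Tk-(T+6)\epsilon\big).
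\]
The cost is $mT$ and $\epsilon$ is arbitrary, so Lemma~\ref{l-hash} finishes the proof.
\end{IEEEproof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{th-equal}, part 1.} Suppose that $C_s^{PF}=C_{sk}^{PF}$. Theorem~\ref{th-outer} gives an admissible triple with $I(U;Y)\ge C_{sk}^{PF}$ and $I(X;Y|Z,V)\ge C_{sk}^{PF}$. By (\ref{maurer}) and uniqueness, $P_{X|V=v}=P^*$ for every $v$ of positive probability. So $X\sim P^*$ and $V$ is independent of $(X,Y,Z)$. Condition (\ref{balance}) becomes $I(U;Y,Z)\le I(U;Y)$, that is, $I(U;Z|Y)=0$.

Conversely, let $U$ be as in the statement. Then $I(U;Y)-I(U;Z)=I(U;Y|Z)$. The second term of the minimum in (\ref{inner1}) equals $I(X;Y|Z,U)+I(U;Y|Z)=I(X;Y|Z)$, and the first term is at least as large. Hence $C_s^{PF}\ge C_{sk}^{PF}$.

\medskip
\noindent\textbf{Part 2.} We first show that if $W\mk X\mk(Y,Z)$ and $I(W;Z|Y)=0$, then $W$ is independent of $X$. For every value $j$ of $W$ and all $y$ and $z$, the hypothesis gives
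\[
\sum_x\big(P_{W,X}(j,x)-P_{W|Y}(j|y)P_X(x)\big)P_{Y|X}(y|x)\,P_{Z|X}(z|x)=0.
\]
The rows of $P_{Z|X}$ are linearly independent and $P_{Y|X}$ is positive. So $P_{W,X}(j,x)=P_{W|Y}(j|y)P_X(x)$ for all $x$, which proves independence. By symmetry, $I(W;Y|Z)=0$ also implies that $W$ is independent of $X$.

Taking $W=X$ uniform shows that $C_{sk}^{PF}>0$. Next, suppose that two different distributions attain the maximum in (\ref{maurer}), and let a fair bit $W$ choose between them. Since $I(X;Y|Z)=I(W;Y|Z)+I(X;Y|Z,W)$, maximality forces $I(W;Y|Z)=0$. Then $W$ is independent of $X$, a contradiction. So part 1 applies. Every $U$ with $I(U;Z|Y)=0$ has $I(U;Y)=0<C_{sk}^{PF}$, and therefore $C_s^{PF}<C_{sk}^{PF}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th-gauss}, the Gaussian channel}\label{a-gauss}
Put $\theta_0=\kappa/(1+\kappa)$ and $\theta_1=\min\{1,\kappa\}$.

\medskip
\noindent\textbf{Upper bound.} The statistic $\tilde Y=(Y+\kappa Z)/(1+\kappa)$ is sufficient for $X$, and has noise variance $1/(1+\kappa)$. Each of $Y$ and $Z$ equals $\tilde Y$ plus independent Gaussian noise. Let $W\mk X\mk(Y,Z)$, and define $t$ by $I(X;Y,Z|W)=\cc((1+\kappa)t)$. Then $2^{2h(\tilde Y|W)}=2\pi e\,(t+\frac1{1+\kappa})$. The conditional entropy power inequality \cite[Sec.~2.2]{EK11} gives
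\begin{equation}\label{epi}
I(X;Y|W)\ge\cc(t),\qquad I(X;Z|W)\ge\cc(\kappa t).
\end{equation}

Take the forward variables of Lemma~\ref{l-single}, for which $\mathbb EX^2\le P$. Let $a,b\in[0,P]$ be the values of $t$ for $W=V$ and $W=U$. By (\ref{epi}),
\begin{align*}
I(U;Y)&=I(X;Y)-I(X;Y|U)\le\cc(P)-\cc(b),\\
I(U;Y,Z|V)&=\cc((1+\kappa)a)-\cc((1+\kappa)b),\\
I(X;Y|Z,V)&\le\cc((1+\kappa)a)-\cc(\kappa a)=\cc\big(a/(1+\kappa a)\big).
\end{align*}
The last line and (\ref{f2}) give $C_{sk}^{PF}\le\cc(P/(1+\kappa P))$.

Now let $R_A=\cc(s)$ be achievable. Use (\ref{f1}) and (\ref{f2}) along a subsequence on which $a$ and $b$ converge. In the limit,
\begin{align}
\cc(s)&\le\cc(P)-\cc(b),\label{g1}\\
\cc((1+\kappa)a)-\cc((1+\kappa)b)\le\cc(s)&\le\cc((1+\kappa)a)-\cc(\kappa a).\label{g2}
\end{align}
The outer terms of (\ref{g2}) give $b\ge\theta_0a$. Its right inequality gives $\kappa s<1$ and $a\ge s/(1-\kappa s)$. Then (\ref{g1}) gives
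\[
P\ge s+(1+s)b\ge P_{\theta_0}(s)=\frac{s}{1-\kappa s}+\theta_0s.
\]
This proves $C_s^{PF}\le\Gamma_{\theta_0}(P)$. The last identity also shows that $\Gamma_{\theta_0}(P)<\cc(P/(1+\kappa P))$.

\medskip
\noindent\textbf{Lower bound.} We apply Lemma~\ref{l-feas} with finitely many input values and a quantized output for Bob. Eve's output is not quantized. The inputs are bounded and the codes have constant composition, so the power of the protocol tends to that of the strategy. A vanishing excess over $P$ is removed by adding idle channel uses.

Let $T=1$ and $X=U+X'$, where $U$ and $X'$ are independent centered Gaussians with variances $P-b$ and $b$. Round both toward zero onto finite symmetric grids. Refining Bob's quantizer makes $r$ and $k$ converge to their values for the unquantized $Y$.

These values are formed from differences of mutual informations across Gaussian channels whose input is $X$ or $X'$. Each such mutual information converges as the grids are refined, since it is lower semicontinuous and is bounded by its Gaussian value. Hence $(r,0,k)$ is feasible for
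\[
r=\cc(P)-\cc(b),\qquad k=\cc((1+\kappa)b)-\cc(\kappa b)+\big[r-\cc(\kappa P)+\cc(\kappa b)\big]_+.
\]

The choice $b=P$ gives $C_{sk}^{PF}=\cc(P/(1+\kappa P))$, and hence $\mathcal E_{sk}=2\ln2$. Next let $P=P_\theta(s)$ and $b=\theta s/(1-\kappa s)$, so that $r=\cc(s)$. If $\theta=1$, then $\cc((1+\kappa)b)-\cc(\kappa b)=r$. If $\theta=\kappa$, then $\kappa P=(1+\kappa)b$. In both cases $k\ge r$, and Lemma~\ref{l-chain} gives $C_s^{PF}\ge\Gamma_{\theta_1}(P)$.

\medskip
\noindent\textbf{Ratio of the bounds.} Write
\begin{equation}\label{expand}
P_\theta(s)=(1+\theta)s+\theta\,\frac{(1+\kappa)s^2}{1-\kappa s},
\end{equation}
and put $\alpha=\sqrt{\theta_0/\theta_1}$. The function $(1+\theta)/\sqrt\theta$ decreases on $(0,1]$, so $\alpha(1+\theta_1)\le1+\theta_0$. Also $\alpha^2\theta_1=\theta_0$. Hence $P_{\theta_1}(\alpha s)\le P_{\theta_0}(s)$. Since $\cc(\alpha s)\ge\alpha\,\cc(s)$, we get $\Gamma_{\theta_1}(P)\ge\alpha\,\Gamma_{\theta_0}(P)$. Finally, $\alpha^{-2}=1+\min\{\kappa,1/\kappa\}$.

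\medskip
\noindent\textbf{Energy per bit.} We have $s\ge(2\ln2)\,\cc(s)$. With (\ref{gauss}) and (\ref{expand}), this gives the left side of (\ref{energy}). Letting $s\to0$ in the lower bound gives $\mathcal E_s/\mathcal E_{sk}\le1+\theta_1\le2$.

Let $\mu=\sqrt{\kappa+1/4}-1/2$, so that $\mu+\mu^2=\kappa$. It remains to prove $\mathcal E_s/\mathcal E_{sk}\le1+\mu$ when $\mu<1$, that is, when $\kappa<2$. We use the Schalkwijk--Kailath strategy
\[
X_1=U\sim\mathcal N(0,P),\qquad X_{t+1}=\sqrt{1+P}\,\Big(X_t-\frac{P}{1+P}Y_t\Big)=\frac{X_t-PN_t}{\sqrt{1+P}}.
\]
Each $X_t$ has variance $P$ and is independent of $Y^{t-1}$. Hence $I(U;Y^T)=T\cc(P)$.

To apply Lemma~\ref{l-feas}, round $U$ and each $Y_t$ toward zero onto a finite grid, and run the first form of the recursion on the rounded values. Then $X_t$ is a function of $(U,Y^{t-1})$, so $H(Y^T|U)=\sum_tH(Y_t|X_t)$. Eve's noise is independent of $(U,Y^T)$. Therefore
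\[
Tk\ge I(U;Y^T)-I(U,Y^T;Z^T)\ge I(U;Y^T)-\tfrac12\log\det(I+\kappa\Sigma),
\]
where $\Sigma$ is the covariance matrix of $X^T$. As the grid is refined, $(U,X^T,Y^T)$ converges in mean square to the unrounded version. So $\Sigma$ and the power converge, and the lower limit of $I(U;Y^T)$ is at least $T\cc(P)$.

For the unrounded process, $\frac12\log\det(I+\kappa\Sigma)=\sum_t\cc(\kappa v_t)$, where $v_t=\mathrm{Var}(X_t|Z^{t-1})$ satisfies
\[
v_1=P,\qquad v_{t+1}=\frac1{1+P}\Big(\frac{v_t}{1+\kappa v_t}+P^2\Big).
\]
This recursion is a contraction. Its fixed point is $xP$, where $x\in(0,1)$ solves
\begin{equation}\label{riccati}
x+\frac{\kappa x^2}{1+\kappa Px}=1.
\end{equation}
Put $d=\cc(\kappa xP)$. By (\ref{riccati}), $\kappa x\to\mu$ as $P\to0$. Thus $d/\cc(P)\to\mu<1$. For small $P$, letting $T\to\infty$ shows that $(\cc(P),0,\cc(P)-d)$ is feasible at power $P$.

The triple $(0,0,k_0)$ with $k_0=\cc(P/(1+\kappa P))$ is also feasible at power $P$. Use the first triple for a fraction $k_0/(k_0+d)$ of the time and the second for the rest. The data rate then equals the key rate, and Lemma~\ref{l-chain} gives
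\[
C_s^{PF}(P)\ge\frac{k_0\,\cc(P)}{k_0+d}.
\]
Letting $P\to0$ gives $\mathcal E_s\le(1+\mu)\,2\ln2$.

For $\kappa\le2$, the ratio of the two sides of (\ref{energy}) is $1+\mu^3/(1+2\mu+2\mu^2)\le6/5$. For $\kappa\ge2$ it is $2(1+\kappa)/(1+2\kappa)\le6/5$. \hfill$\blacksquare$

\end{document}
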